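# Almost Global Exact Synchronization of Blind Agents on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on a connected Lie group $G$ that observe no states and receive only the current value of a synchronization cost. Taringoo showed that a tuned extremum seeking loop brings such agents near synchronization if they start near it. We construct one smooth, bounded and memoryless feedback that synchronizes them exactly, from almost every initial state, for every admissible cost. The cost may be nonsmooth and may have arbitrary local minima, and $G$ need not be compact. The same feedback is asymptotically stabilizing for all costs that obey a prescribed local lower bound, and one such bound covers all real analytic costs. For costs of power type we obtain uniform stability and almost global synchronization in finite time. Convergence that is uniform on all compact sets is achievable if and only if $G$ is contractible. The results are applied to $SO(3)$ and $SE(3)$.

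## I. Introduction

Synchronization on manifolds is commonly posed as the minimization of a disagreement cost, see [2]. The corresponding gradient flow need not synchronize from almost all initial states. On multiply connected manifolds such as $SO(3)$ it is multistable for suitable graphs, see [3]. The remedies in [2], [4] require the agents to exchange variables or to measure relative states.

Taringoo [1] considered *blind* agents, which receive only the value of the total cost. The main theorem of [1] is local and practical. For each neighborhood of the synchronization set, and each initial state close enough to that set, there are dither amplitudes and a frequency for which the trajectory ultimately stays in the neighborhood. Results of the same type appear in [5], [6].

Later work has relaxed these restrictions separately. When the minimum value is known, vanishing dithers give exact convergence in a region free of other critical points, see [7], [8]. In Euclidean space, local minima can be passed under structural conditions on the cost, see [9], [10]. On compact manifolds, the hybrid algorithm of [11] gives global practical stability, using a synergistic family adapted to the cost. The closest result in generality is that of Abdelgalil, Krstić and Poveda [12]. It treats arbitrary smooth costs on compact manifolds with Brownian dithers and does not use the minimum value. For tuned parameters, the state is near the minimizers with high probability at each large time, but trajectories are not shown to converge.

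In this paper we keep the information pattern of [1] and change the feedback. We obtain convergence that is exact, almost global and deterministic, with no tuning and no condition on critical points, on every connected Lie group (Theorem 1). Theorem 2 gives a finite time version, and Theorem 3 determines the groups on which convergence can be uniform on all compact sets. We use a common clock, exact measurements, and the fact that the cost is zero at synchronization.

The agents follow a fixed search route and slow down where the cost is low. This idea is elementary, and a stochastic form of it appears in [13]. The difficulty is that a smooth memoryless law with a fixed stopping threshold never brings a moving trajectory to a full stop. We let the threshold rise with time and show that the trajectories which escape it expand volume. This is a density function argument in the sense of Rantzer [14].

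Section II collects the preliminaries and Section III formulates the synchronization problem. Section IV constructs the feedback and proves the theorems. Sections V and VI treat $SO(3)$ and $SE(3)$.

## II. Preliminaries

Let $K$ be a connected Lie group of dimension $N\ge1$ with identity $e$. An inner product on its Lie algebra $\mathfrak k$ defines a left invariant Riemannian distance $d$. We write $|q|=d(e,q)$ and $B_r=\{|q|\le r\}$. These balls are compact, $|q^{-1}|=|q|$, and $|qq'|\le|q|+|q'|$. The left and right translates of $\xi\in\mathfrak k$ to $q$ are written $q\xi$ and $\xi q$.

We fix a right Haar measure $\mu$, with $\mu(K)=1$ if $K$ is compact. Left invariant vector fields generate right translations, so they are divergence free for $\mu$.

### A. Curves on Lie groups

If $\dot q=qv$, then $|q(0)^{-1}q(t)|\le\int_0^t\|v\|$. By inversion, $\dot q=vq$ implies $|q(t)q(0)^{-1}|\le\int_0^t\|v\|$. If $\dot\gamma=\gamma v$ and $\dot q=\sigma qv$ with a scalar factor $\sigma(t)$, then $z=q\gamma^{-1}$ satisfies
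$$\dot z=-(1-\sigma)(\mathrm{Ad}_qv)\,z.\tag{1}$$

**Lemma 1.** There is $r_0\in(0,1]$ with the following properties.

(a) The function $s\mapsto|q\exp(s\xi)|^2$ is convex on every interval on which the curve stays in $B_{3r_0}$.

(b) Every $q\in B_{r_0}$ satisfies $\|\mathrm{Ad}_q\|\le2$ and equals $\exp(-\xi)$ for some $\xi$ with $\|\xi\|\le2|q|$.

*Proof.* The function $|\cdot|^2$ is smooth near $e$. For $\|\xi\|=1$ and $q=e$, the second derivative in (a) at $s=0$ equals $2$. By continuity it is positive for all unit $\xi$ and all $q$ near $e$. Part (b) holds because $\mathrm{Ad}_e$ and the differential of $\exp$ at $0$ are the identity. ∎

### B. Dynamical systems on Lie groups

**Definition 1.** A *maneuver* of duration $T$ and band $[y_1,y_2]$, where $0<y_1<y_2$, is a smooth map $u:[0,T]\times\mathbb R\to\mathfrak k$ with $\|u\|\le1$. It vanishes for $t$ near $0$ and $T$, vanishes for $y\le y_1$, and is independent of $y$ for $y\ge y_2$.

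A finite concatenation of maneuvers is a maneuver. For a locally Lipschitz $f:K\to\mathbb R$, the system
$$\dot q=q\,u(t,f(q))\tag{2}$$
has a flow $\Phi_{t,s}$ of locally bi-Lipschitz homeomorphisms. In particular, the flow preserves null sets.

We use the smooth step $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$, and
$$\phi(s)=\Big(1+\exp\big(\tfrac1s-\tfrac1{1-s}\big)\Big)^{-1},\qquad 0<s<1.$$
On $(0,1)$ we have $\phi'=\phi(1-\phi)(s^{-2}+(1-s)^{-2})$. Hence $\phi'\ge\phi(1-\phi)$ everywhere.

**Lemma 2.** Let $F\subset K$ be a Borel set.

(a) If $f$ is $\Lambda$-Lipschitz and $s\le t$, then
$$\mu(\Phi_{t,s}^{-1}F)\le\exp\Big(\Lambda\int_s^t\sup_y\|\partial_yu\|\Big)\mu(F).$$

(b) Let $f$ be locally Lipschitz, and let $u=\phi(\lambda(y-c)-\kappa t)\,v(t)$ with $\lambda>0$ and $\kappa\ge0$. Along a solution define the *speed factor* and the *lag* by
$$\sigma(t)=\phi\big(\lambda(f(q(t))-c)-\kappa t\big),\qquad L(t)=\int_0^t(1-\sigma).$$
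Then
$$\int_{\Phi_{t,0}^{-1}F}\sigma(t)\,e^{\kappa L(t)}\,d\mu(q(0))\le\mu(F).\tag{3}$$

*Proof.* First let $f$ be smooth, and let $D(t)$ be the Jacobian of the flow with respect to $\mu$. By Liouville's formula, $\dot D/D=df(q\,\partial_yu)$. This gives (a).

In case (b), put $\chi=df(qv)$. Then $\dot D=\lambda\phi'\chi D$ and $\dot\sigma=\phi'(\lambda\sigma\chi-\kappa)$. The terms containing $\chi$ cancel in
$$\frac{d}{dt}\frac{\sigma}{D}=-\frac{\kappa\phi'}{D}\le-\kappa(1-\sigma)\frac{\sigma}{D}.$$
Thus $\sigma e^{\kappa L}\le D$, and a change of variables gives (3).

For general $f$, take $f_i(q)=\int\psi_i(h)f(hq)\,d\mu(h)$, where $\psi_i$ is a smooth approximate identity. The $f_i$ are smooth, converge to $f$ locally uniformly, and are $\Lambda$-Lipschitz if $f$ is. By Gronwall's inequality the corresponding solutions $q_i$ converge to $q$, and so do their speed factors and lags. For open $F$ we have $1_F(q(t))\le\liminf_i1_F(q_i(t))$, so Fatou's lemma gives both inequalities. Outer regularity of $\mu$ extends them to Borel sets. ∎

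## III. Synchronization on Lie groups

Consider $m\ge2$ agents with states $g_1,\dots,g_m$ in a connected Lie group $G$ of dimension $n\ge1$. The synchronization set is the diagonal $G_c\subset G^m$. A cost $J:G^m\to[0,\infty)$ is *invariant* if $J(hg_1,\dots,hg_m)=J(g_1,\dots,g_m)$ for all $h\in G$. A *blind law* is a feedback
$$\dot g_j=g_j\,u_j\big(t,J(g_1,\dots,g_m)\big),\qquad j=1,\dots,m.\tag{4}$$
Here $g_j$ is the actual state of agent $j$, including all probing motion.

Put $K=G^{m-1}$, so that $N=n(m-1)$, and define
$$q=(g_1^{-1}g_2,\dots,g_1^{-1}g_m),\qquad f(q)=J(e,q).$$
The map $g\mapsto(g_1,q)$ is a diffeomorphism of $G^m$ onto $G\times K$. It identifies the quotient $G^m/G_c$ of [1] with $K$, and $G_c$ with $\{q=e\}$. Invariance gives $J(g)=f(q)$.

All laws constructed below have $u_1=0$. Then (4) reduces to (2) with $u=(u_2,\dots,u_m)$, and $q(t)\to e$ means that all agents converge to the constant $g_1$. Open, dense and null subsets of $K$ correspond to subsets of $G^m$ of the same kind.

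**Definition 2.** An invariant cost is *admissible* if $f$ is locally Lipschitz, $f(e)=0$, and $\inf_{|q|\ge r}f(q)>0$ for every $r>0$. We then put
$$\omega(c)=\sup\{|q|:f(q)\le c\},$$
so that $\omega(c)\to0$ as $c\to0$.

On a compact group, every cost allowed in [1, Assumption 1] is admissible once its minimum is normalized to zero, as in [1, Theorem 3]. On a noncompact group we only add that $f$ does not approach zero at infinity.

**Definition 3.** A *gauge* is a nondecreasing function $\alpha:(0,\infty)\to(0,\infty)$. A cost *has gauge* $\alpha$ if $f(q)\ge\alpha(|q|)$ for all $q\ne e$ in some neighborhood of $e$. The neighborhood may depend on the cost.

Every admissible cost has a gauge, for example $\min\{1,\inf_{|q|\ge r}f\}$. If $f$ is real analytic near $e$, the Łojasiewicz inequality [15] gives $f\ge C|q|^p$ near $e$ for some $C,p>0$. Hence all analytic admissible costs have the gauge $e^{-1/r}$.

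**Definition 4.** The set $G_c$ is *stable* if for all $t_0\ge0$ and $\varepsilon>0$ there is $\delta>0$ such that $|q(t_0)|\le\delta$ implies $|q(t)|\le\varepsilon$ for $t\ge t_0$. It is *uniformly stable* if $\delta$ can be chosen independently of $t_0$.

## IV. Search algorithm for synchronization

The algorithm alternates two maneuvers. A sweep brings most of a large ball near $e$. A contraction brings all of a small ball nearer to $e$.

### A. Sweeps with a rising threshold

**Lemma 3.** Let $c,R,\eta>0$ and $\delta\in(0,1]$. There is a maneuver $\mathsf S(c,\delta,R,\eta)$, with band $[c,3c]$ and duration $T\ge1$, such that the following hold for every admissible $f$ with $f\le c$ on $B_\delta$.

(a) There is a Borel set $E\subset B_R$ with $\mu(E)\le\eta$ such that, for $q(0)\in B_R\setminus E$,
$$|q(T)|\le\omega(3c)+\delta,\qquad\max_{[0,T]}|q(t)|\le2|q(0)|+2\delta.$$

(b) For every Borel set $F\subset\{f>3c\}$,
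$$\mu(\Phi_{T,0}^{-1}F)\le\mu(F),\qquad\mu(B_R\cap\Phi_{T,0}^{-1}F)\le\eta\,\mu(F).$$

*Proof.* By compactness there are finitely many points $h_i$, ordered so that $|h_1|\le|h_2|\le\cdots$, such that each $q\in B_R$ has $|qh_i|\le\delta/2$ for some $i$. Let $\gamma:[0,T]\to K$ visit them in order. Each visit goes from $e$ to $h_i$ along a minimizing geodesic, waits there for one unit of time, and returns the same way. Parametrize $\gamma$ so that $v=\gamma^{-1}\dot\gamma$ is smooth, has norm at most one, and vanishes near $0$ and $T$.

Put $A=\max_{B_{R+T}}\|\mathrm{Ad}_q\|\ge1$ and $\ell=\delta/(2A)$. Choose $\kappa>0$ so large that
$$e^{-\kappa\ell}\max\{1,\;T\mu(B_{R+T})/\ell\}\le\eta.$$
The sweep is
$$u(t,y)=\phi\big(\lambda(y-c)-\kappa t\big)\,v(t),\qquad\lambda=\frac{1+\kappa T}{2c}.$$
It has band $[c,3c]$ and does not depend on $f$.

Let $q(0)\in B_R$. The solution stays in $B_{R+T}$, so (1) gives $|z(t)q(0)^{-1}|\le AL(t)$. Since $q=z\gamma$,
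$$|q(t)|\le AL(t)+|q(0)\gamma(t)|.\tag{5}$$
Choose $i$ with $|q(0)h_i|\le\delta/2$. Suppose that $L<\ell$ through the end of the wait at $h_i$. Then (5) gives $q\in B_\delta$ during that wait. Hence $\sigma=0$ there, and $L$ grows by $1>\ell$, a contradiction.

Thus $L$ first reaches $\ell$ at a time $\tau$ no later than the end of that wait. For $t\le\tau$ we have $|\gamma(t)|\le|h_i|\le|q(0)|+\delta/2$, so (5) gives
$$|q(t)|\le2|q(0)|+\delta.$$
Moreover $f(q(\tau))\le3c$, since otherwise $L$ would be constant near $\tau$. Hence $|q(\tau)|\le\omega(3c)$.

The distance traveled after $\tau$ is at most $W=\int_0^T\sigma\,1_{\{L\ge\ell\}}\,dt$. Applying (3) with $F=B_{R+T}$ at each time gives
$$\int_{B_R}W\,d\mu\le Te^{-\kappa\ell}\mu(B_{R+T})\le\eta\ell.$$
So $E=\{q(0)\in B_R:W>\ell\}$ has measure at most $\eta$. Since $\ell\le\delta$, part (a) follows.

For (b), note that $\sigma(T)=1$ whenever $q(T)\in F$. Also $L(T)\ge0$ always, and $L(T)\ge\ell$ when $q(0)\in B_R$. Both bounds follow from (3). ∎

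### B. Contraction near the synchronization set

Stability requires a local maneuver with no exceptional set. A *move* with level $c$ and vector $\xi$ is the maneuver
$$u=\beta(t)\,\phi(y/c-1)\,\xi,$$
where $\beta\ge0$ is a smooth bump of integral one with $\beta\|\xi\|\le1$. A *stroke* is such a move followed by the return
$$u=-\beta(t)\,\phi(y/c-2)\,\xi.$$
A stroke has band $[c,3c]$. Wherever the outward move is slowed, the return is at rest.

**Lemma 4.** Let $f$ be admissible and put $\zeta(s)=q\exp(s\xi)$. A stroke starting at $q$ stays on $\zeta([0,1])$ and ends at a point $q'=\zeta(s')$ with $s'\in[0,1]$. Suppose that $|q|\le r_0$, $\|\xi\|\le2r_0$ and $\omega:=\omega(3c)<\infty$. Then:

(a) $|q'|\le\max\{|q|,\omega\}$. If $|q|\ge\omega$, then $|q'|^2\le|q|^2-s'(|q|^2-\omega^2)$.

(b) If $f(q\exp\xi)\le2c$, then $|q'|\le\omega$.

In addition, for every stroke:

(c) The preimage of a Borel set $F\subset\{f>3c\}$ has measure at most $\mu(F)$.

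*Proof.* Both halves are scalar equations for the parameter $s$. We measure time by $\int\beta$, so that each half lasts one unit and has speed at most one. Let the move end at $s_1\in[0,1]$.

If $f\circ\zeta>2c$ on $[0,1]$, then $s_1=1$, and hence $s'\ge0$. Otherwise let $s^-$ be the first parameter with $f(\zeta(s^-))\le2c$. The move has full speed up to $s^-$, so $s_1\ge s^-$. The point $s^-$ is an equilibrium of the return, so $s'\ge s^-\ge0$.

If $s'>0$, the return did not have full speed throughout. Hence $f(\zeta(s^+))\le3c$ for some $s^+\in[s',1]$. By Lemma 1(a),
$$|q'|^2\le\Big(1-\frac{s'}{s^+}\Big)|q|^2+\frac{s'}{s^+}\,\omega^2.$$
This proves (a), which is trivial for $s'=0$.

In case (b) the parameter $s^-$ exists. Either $s'=s^-=0$, or $s^-\le s'\le s^+$ with $\zeta(s^\pm)\in B_\omega$. In the latter case convexity gives $|q'|\le\omega$, and in the former $q'=\zeta(s^-)\in B_\omega$.

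For (c), let $F'$ be the preimage of $F$ under the return. Inequality (3) with $\kappa=0$ gives $\mu(F')\le\mu(F)$. The return fixes $\{f\le2c\}$ pointwise, so $F'\subset\{f>2c\}$. On this set the move has speed factor one, and (3) applies again. ∎

**Lemma 5.** Let $c>0$ and $0<\delta,\rho\le r\le r_0$. There is a finite sequence $\mathsf C(r,\rho,c,\delta)$ of strokes, with level $c$ and vectors of norm at most $2r$, that maps $B_r$ into $B_\rho$ for every admissible $f$ with
$$f\le c\ \text{ on }B_\delta,\qquad\omega(3c)\le\rho/2.$$
For fixed $K$ and $d$, the number of strokes is bounded in terms of $r/\rho$ and $r/\delta$.

*Proof.* Choose finitely many vectors $\xi_i$ of norm at most $2r$ such that each $q\in B_r$ has $|q\exp\xi_i|\le\delta/2$ for some $i$. By Lemma 1(b) and the Lipschitz continuity of $\exp$ on bounded sets, their number can be bounded in terms of $r/\delta$. A *round* performs the stroke of each $\xi_i$ once. The maneuver consists of $\lceil11r^3/(\rho^2\delta)\rceil$ rounds.

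By Lemma 4(a), every stroke maps $B_r$ into itself and $B_\rho$ into itself. Consider a round that starts at $q\in B_r$ and ends outside $B_\rho$. A stroke starting at $\tilde q$ multiplies the state on the left by $\exp(s'\mathrm{Ad}_{\tilde q}\xi_j)$, which lies in $B_{4rs'}$.

Suppose that the parameters $s'$ of the round sum to at most $\delta/(8r)$, and choose $i$ with $|q\exp\xi_i|\le\delta/2$. The state $\tilde q$ at the start of stroke $i$ then satisfies
$$|\tilde q\exp\xi_i|\le|\tilde qq^{-1}|+|q\exp\xi_i|\le\delta.$$
By Lemma 4(b) that stroke ends in $B_\rho$, a contradiction.

So the sum exceeds $\delta/(8r)$. By Lemma 4(a), the round lowers $|q|^2$ by more than $3\rho^2\delta/(32r)$. This cannot happen in every round, because the total decrease would exceed $r^2$. ∎

### C. Convergence of solutions on $G^m/G_c$

Given a gauge $\alpha$, define for $0<r\le r_0$
$$\hat c(r)=\tfrac14\min\{r,\alpha(r/2)\},\qquad\hat\delta(r)=\hat c(r)^2\le r/16.$$
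Every admissible $f$ is Lipschitz near $e$. Hence, for all sufficiently small $r$,
$$f\le\hat c(r)\ \text{ on }B_{\hat\delta(r)}.\tag{6}$$
If $f$ has gauge $\alpha$, then for all sufficiently small $r$ we also have
$$\omega(3\hat c(r))\le r/2.\tag{7}$$
Indeed, for small $r$ the set $\{f\le3\hat c(r)\}$ lies in the neighborhood of Definition 3, and $3\hat c(r)<\alpha(r/2)$.

We can now prove the main result.

**Theorem 1.** Let $G$ be a connected Lie group, let $m\ge2$, and let $\alpha$ be a gauge. There is a $C^\infty$ blind law with $\|u\|\le1$ and $u(t,0)=0$ such that the following hold for every admissible cost and every initial time $t_0\ge0$.

(i) For almost every initial state, all agents converge to a common point of $G$.

(ii) If the cost has gauge $\alpha$, then $G_c$ is stable. Moreover, there is an open dense set $\Omega\subset K$, containing $e$ and having null complement, such that $q(t)\to e$ uniformly for $q(t_0)$ in compact subsets of $\Omega$.

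In particular, for $\alpha(r)=e^{-1/r}$ one law makes $G_c$ almost globally asymptotically stable for all real analytic admissible costs.

*Proof.* Put $r_k=2^{-k}r_0$ and $\delta_k=\hat\delta(r_k)$. We define the law in stages $k=1,2,\dots$, where stage $k$ starts at time $T_k$ and $T_1=0$. Given the law on $[0,T_k]$, put
$$\Gamma_k=\int_0^{T_k}\sup_y\|\partial_yu\|\,dt,\qquad\eta_k=2^{-k}e^{-k\Gamma_k}.$$
Stage $k$ consists of
$$\mathsf S\big(\hat c(r_k),\delta_k,k+T_k,\eta_k\big)\quad\text{followed by}\quad\mathsf C\big(r_k,\delta_{k+1},\hat c(\delta_{k+1}),\hat\delta(\delta_{k+1})\big).\tag{8}$$
Let $T_k'$ be the end of its sweep. Each stage lasts at least one unit of time, so this defines a smooth law for all $t\ge0$. The bands of stage $k$ lie below $r_k$. No cost was used in the construction.

(i) Fix an admissible $f$, and choose $y_0>0$ with $\omega(y_0)<\infty$. The function $\min\{f,y_0\}$ is locally Lipschitz and constant outside a compact set. It therefore has a global Lipschitz constant $\Lambda$. Choose $k_0\ge\Lambda$ such that $T_{k_0}\ge t_0$, $r_{k_0}\le y_0$, and (6) holds for $r\le r_{k_0}$.

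After time $T_{k_0}$, the closed loops for $f$ and for $\min\{f,y_0\}$ coincide. For $k\ge k_0$, let $E_k$ be the exceptional set of sweep $k$ given by Lemma 3(a). By Lemma 2(a),
$$\mu\big(\Phi_{T_k,T_{k_0}}^{-1}E_k\big)\le e^{\Lambda\Gamma_k}\eta_k\le2^{-k}.$$
By the Borel–Cantelli lemma, almost every value of $q(T_{k_0})$ gives $q(T_k)\notin E_k$ for all large $k$. The flow preserves null sets, so the same is true for almost every $q(t_0)$.

Fix such a trajectory. Its speed is at most one, so $q(T_k)\in B_{k+T_k}$ for large $k$. Put $\varepsilon_k=\omega(r_k)+r_k$, which tends to zero. For all large $k$:

- Lemma 3(a) gives $|q(T_k')|\le\varepsilon_k$.
- Lemma 4(a) gives $|q|\le\varepsilon_k$ at the end of each stroke of stage $k$, and $|q|\le\varepsilon_k+2r_k$ during the strokes.
- Lemma 3(a) gives $|q|\le2\varepsilon_k+2\delta_{k+1}$ during sweep $k+1$.

Hence $|q|\le3\varepsilon_k$ on $[T_k',T_{k+1}']$, and $q(t)\to e$.

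(ii) Increase $k_0$ so that (7) also holds for $r\le r_{k_0}$. Suppose that $|q(T_k')|\le r_k$ for some $k\ge k_0$. By Lemmas 4 and 5, $|q|\le3r_k$ for the rest of stage $k$, and $|q(T_{k+1})|\le\delta_{k+1}<r_{k+1}$. By (6), the state is then at rest throughout sweep $k+1$. By induction,
$$|q(t)|\le3r_j\quad\text{on }[T_j',T_{j+1}'],\qquad j\ge k.\tag{9}$$

Given $\varepsilon>0$, choose $k\ge k_0$ with $3r_k\le\varepsilon$. Only finitely many maneuvers occur before $T_k'$. Hence some neighborhood of $e$ inside $B_{r_k}$ is at rest until then, and (9) proves stability.

Let $\Omega_k$ be the open set of initial states with $|q(T_k')|<r_k$, and put $\Omega=\bigcup_{k\ge k_0}\Omega_k$. By (9), convergence is uniform on each $\Omega_k$, hence on compact subsets of $\Omega$. Every trajectory considered in (i) satisfies
$$|q(T_k')|\le\omega(3\hat c(r_k))+\delta_k\le r_k/2+r_k/16$$
for large $k$. Thus $\Omega$ has null complement, and is therefore dense. ∎

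**Remark 1.** Local asymptotic stability needs no condition at infinity, since $f$ may be replaced by $f+\max\{0,|q|-1\}$ without changing it near $e$. With a suitable gauge it therefore holds for every normalized cost of [1], on every connected Lie group.

**Remark 2.** A long search is unavoidable in this generality. Take $f=\min\{|q|,\delta\}$ and any law (2) with $\|u\|\le1$. Until it meets $B_\delta$, a solution has the form $q(0)\gamma(t)$ for one fixed curve $\gamma$. Sampling $\gamma$ at intervals of length $\delta$ shows that the initial states which meet $B_\delta$ by time $T$ have measure at most $(1+T/\delta)\mu(B_{2\delta})$. Capturing a fixed positive measure thus takes time at least of order $\delta^{1-N}$ as $\delta\to0$.

When the growth of the cost is known, infinitely many contractions fit into a finite interval. Finite time stabilization by continuous periodic state feedback goes back to Coron [16]. Here only the cost is measured.

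**Theorem 2.** Let $0<a\le b$, $p\ge1$ and $\eta\in(0,1)$. There is a continuous blind law, with $\|u\|\le1$ and $u(t,0)=0$, consisting of consecutive cycles, such that the following hold for every admissible cost with
$$f\ge a\min\{|q|,1\}^p\ \text{ on }K,\qquad f\le b|q|^p\ \text{ on }B_1.\tag{10}$$

(i) Solutions are unique in forward time, and $G_c$ is uniformly stable.

(ii) The states $q(0)$ that reach $e$ in finite time form an open dense set with null complement.

(iii) If $G$ is compact, the law is periodic, and the states $q(0)$ that have not reached $e$ after $i$ periods have measure at most $\eta^i$.

*Proof.* In this proof put
$$\theta=\tfrac12\Big(\frac a{3b}\Big)^{1/p},\qquad r_k=\theta^kr_0,\qquad c_k=\frac a3\Big(\frac{r_k}2\Big)^p.$$
By (10), $\omega(3c_k)\le r_k/2$ and $f\le c_k$ on $B_{r_{k+1}}$ for all $k\ge0$. Hence, for $k\ge1$, the maneuver $\mathsf C_k=\mathsf C(r_{k-1},r_k,c_k,r_{k+1})$ maps $B_{r_{k-1}}$ into $B_{r_k}$. It has at most $P$ strokes, with $P$ independent of $k$.

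Give each half stroke of $\mathsf C_k$ the duration $4\sqrt{r_{k-1}}$, with $\beta\le1/(2\sqrt{r_{k-1}})$. Then $\|u\|\le\sqrt{r_{k-1}}$ during $\mathsf C_k$. The *cascade* $\mathsf C_1,\mathsf C_2,\dots$ has finite duration, and it extends continuously by $u=0$ to its final time. Its solutions are forward unique. Its end map $\Psi$ is the uniform limit of the end maps $\Psi_k$ of $\mathsf C_1,\dots,\mathsf C_k$. Thus $\Psi$ is continuous, and $\Psi(B_{r_0})=\{e\}$.

Cycle $i$ starts at time $T_i$, with $T_1=0$. It consists of $\mathsf S(c_0,r_1,R_i,\eta_i)$ followed by the cascade. If $G$ is compact, take $R_i=\operatorname{diam}K$ and $\eta_i=\eta$, with the same sweep in every cycle. Otherwise take $R_i=i+T_i$ and $\eta_i=\eta^i$.

*Stability.* Let $r_{k+2}<|q(t_0)|\le r_{k+1}$ with $k\ge0$. This point is at rest under the sweep and under $\mathsf C_1,\dots,\mathsf C_k$. The remaining strokes of the current cycle have total length at most $8Pr_k$. Hence $|q(t)|\le M|q(t_0)|$ until the cycle ends, where $M=9P\theta^{-2}$. If $M|q(t_0)|\le r_1$, the same estimate applies to the next cycle, which ends at $e$. So $|q(t)|\le M^2|q(t_0)|$ for all $t\ge t_0$, which proves (i).

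*Volume.* If a stroke of $\mathsf C_k$ ends in $\{f\le3c_k\}\subset B_{r_k}$, then $\mathsf C_k$ ends in $B_{r_k}$ by Lemma 4(a), and the cascade ends at $e$. On $Y=\{\Psi\ne e\}$, therefore, every stroke of every $\mathsf C_k$ ends in $\{f>3c_k\}$. Repeated use of Lemma 4(c) gives
$$\mu(Y\cap\Psi_k^{-1}F)\le\mu(F)$$
for Borel $F$. Fatou's lemma for open sets, followed by outer regularity, gives $\mu(\Psi^{-1}F)\le\mu(F)$ for every Borel set $F\subset K\setminus\{e\}$.

For such $F$ we have $\Psi^{-1}F\subset K\setminus B_{r_0}\subset\{f>3c_0\}$. By Lemma 3(b), the map $\Pi_i$ of cycle $i$ satisfies
$$\mu(\Pi_i^{-1}F)\le\mu(F),\qquad\mu(B_{R_i}\cap\Pi_i^{-1}F)\le\eta_i\mu(F).\tag{11}$$
These bounds can be iterated, since $e\notin\Pi_i^{-1}F$. In the compact case the second bound gives (iii).

In the noncompact case, let $q(0)\in B_i$ and $q(T_{i+1})\ne e$. Since $\omega(3c_0)+r_1\le r_0$, Lemma 3(a) forces $q(T_i)\in E_i\setminus\{e\}$, where $E_i$ is the exceptional set of sweep $i$. By the first bound in (11), such initial states have measure at most $\eta^i$.

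Letting $i\to\infty$ shows in both cases that almost every trajectory reaches $e$. A trajectory does so exactly when $|q(T_i)|<r_1$ for some $i$, which is an open condition. This proves (ii). ∎

### D. Global synchronization

We use the Cartan–Malcev–Iwasawa theorem [17, Ch. 14]. It states that a connected Lie group $K$ is diffeomorphic to $H\times\mathbb R^l$, where $H$ is a maximal compact subgroup, and that $H$ is a deformation retract of $K$. In particular, a contractible $K$ is diffeomorphic to $\mathbb R^N$. In that case we fix a diffeomorphism $\psi:K\to\mathbb R^N$ with $\psi(e)=0$ and put $V=\|\psi\|^2$.

**Lemma 6.** Let $K$ be contractible, let $\alpha$ be a gauge, and let $0<r\le r_0$ and $b>0$. There are a maneuver $\mathsf R(r,b)$ and a radius $\delta'\in(0,r)$ with the following property. For every admissible $f$ satisfying (6) and (7) at all radii up to $r$, the maneuver

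- leaves $B_{\delta'}$ at rest,
- maps $\{V\le b\}$ into $B_r$, and
- maps $\{V\le b'\}$ into itself for every $b'\ge b$.

*Proof.* By a move of *size* $w\le r$ we mean a move with level $\hat c(w)$. Its speed factor is zero on $B_{\hat\delta(w)}$ and one outside $B_w$. Choose $a\in(0,b)$ with $\{V\le a\}\subset B_r$, and fix $x$ with $a\le V(x)\le b$.

*Step 1: a polygon.* There is a polygon $x=x_0,x_1,\dots,x_l=e$ with edges
$$\pi_i(s)=\exp(-s\xi_i)\,x_{i-1},\qquad s\in[0,1],\quad\|\xi_i\|\le r_0,$$
along which $V$ has negative derivative except at the final point. Near $e$ one edge suffices, because the Hessian of $V$ at $e$ is positive definite. On the remaining compact part of $\{V\le b\}$ we have $dV\ne0$, so short edges in descent directions lower $V$ by a fixed amount. The polygon is injective, since $V$ decreases along it. Let $Q_i$ be its part from $x_i$ to $e$.

Choose $\rho_l\le r$ and $\nu>0$ so small that $B_{\rho_l}\subset\{V\le a\}$ and the following holds. If $z=q\pi_i(s)$ with $|q|\le\rho_l$ and $V(z)\ge a$, then
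$$dV(X)\le-\nu\|X\|,\qquad X=-(\mathrm{Ad}_q\xi_i)z.\tag{12}$$
This is possible by compactness, since $X=\pi_i'(s)$ when $q=e$.

For $i=l,\dots,1$ choose $w_i\le\rho_i/2$ so small that
$$\pi_i(s)\in B_{2w_i}Q_i\quad\text{implies}\quad1-s\le\rho_i/2,\tag{13}$$
and put $\rho_{i-1}=\hat\delta(w_i)$. Injectivity of the polygon makes this possible. Define the compact tubes $U_i=B_{\rho_i}Q_i$.

Let $\mathsf R_x$ consist of outward moves with vectors $-\xi_l,\dots,-\xi_1$, all of size $\rho_0$, followed by inward moves with vectors $\xi_1,\dots,\xi_l$ and sizes $w_1,\dots,w_l$. Let $\gamma$ be the corresponding path at full speed, with $\gamma(0)=e$. Then $\gamma^{-1}$ runs along the polygon from $e$ to $x$ and back. The variable $z=q\gamma^{-1}$ equals $q$ at both ends of $\mathsf R_x$. By (1), during the outward moves $z$ changes only while it lies in $U_0$. So these moves keep $U_0$ invariant and fix its complement pointwise.

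*Step 2: inward move $i$ takes $z$ from $U_{i-1}$ into $U_i$.* Let $z\in U_{i-1}$ be the value at the start of the move. The state $q$ runs along $\zeta(s)=z\pi_i(s)^{-1}$ and stops at some $\zeta(s')$. The new value of $z$ is $\zeta(s')x_i$.

If $\zeta([0,1])$ misses $B_{w_i}$, then $z$ is unchanged and lies in $B_{\rho_{i-1}}Q_i\subset U_i$. Otherwise let $s^-$ be the first parameter with $\zeta(s^-)\in B_{w_i}$, so that $s'\ge s^-$. There are two cases.

- If $z\in B_{\rho_{i-1}}\pi_i(s^+)$ for some $s^+$, then $\zeta(s^+)\in B_{\hat\delta(w_i)}$ is a rest point. Hence $s^-\le s'\le s^+$, and Lemma 1(a) gives $|\zeta(s')|\le w_i$.
- If $z\in B_{\rho_{i-1}}Q_i$, then $\pi_i(s^-)=\zeta(s^-)^{-1}z\in B_{2w_i}Q_i$. By (13), $|\zeta(s')|\le w_i+\rho_i/2\le\rho_i$.

In both cases $\zeta(s')x_i\in U_i$. Consequently $\mathsf R_x$ maps the neighborhood $U_0$ of $x$ into $U_l\subset\{V\le a\}$.

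For a point outside $U_0$, the variable $z$ changes only during the inward moves. By (1) and (12), $\dot V(z)\le-\nu\|\dot z\|$ whenever $V(z)\ge a$. Hence the image $q'$ of any $q\in K$ under $\mathsf R_x$ satisfies
$$V(q')\le a\qquad\text{or}\qquad V(q')\le V(q)-\nu\,d(q,q').\tag{14}$$

*Step 3: rounds.* Cover $\{a\le V\le b\}$ by the interiors of finitely many of the sets $U_0=U_0(x)$, and let $\nu$ be the least of their constants. Choose $\varepsilon>0$ so that every closed $\varepsilon$-ball centered in $\{a\le V\le b\}$ lies in one of these sets. A round performs each of the corresponding maneuvers $\mathsf R_x$ once.

By (14), each $\mathsf R_x$ maps $\{V\le b'\}$ into itself for all $b'\ge a$. Suppose that a round starts in $\{V\le b\}$ and ends with $V>a$. Its displacements must sum to more than $\varepsilon$, since otherwise the state would lie in $U_0(x)$ at the start of some $\mathsf R_x$. By (14), $V$ falls by more than $\nu\varepsilon$. Thus $\lceil b/(\nu\varepsilon)\rceil$ rounds suffice. Finally, let $\delta'$ be the least value of $\hat\delta(w)$ over the sizes used. ∎

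**Theorem 3.** Let $G$ be a connected Lie group and let $m\ge2$.

(i) If $G$ is contractible, then for every gauge $\alpha$ there is a $C^\infty$ blind law, with $\|u\|\le1$ and $u(t,0)=0$, with the following property. For every admissible cost with gauge $\alpha$ and every initial time, $G_c$ is stable and $q(t)\to e$ uniformly on all compact sets of initial states.

(ii) If $G$ is not contractible, then no blind law whose solutions are forward unique and depend continuously on the initial state gives such convergence, for any cost. If such a law makes $G_c$ uniformly stable, then some trajectory fails to synchronize.

*Proof.* (i) Put $r_k=2^{-k}r_0$. In (8), replace the sweep by $\mathsf R(r_k,k)$, and replace each $\delta_k$ by the rest radius of $\mathsf R(r_k,k)$. Fix a cost and choose $k_0$ as in Theorem 1(ii). The proofs of (9) and of stability are unchanged.

For $k\ge k_0$, a stroke of stage $k$ that starts outside $B_{3r_0}$ is never slowed, so it returns to its starting point. Its end map is a bijection, and therefore preserves every set that contains $B_{3r_0}$.

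At time $T_{k_0}$, the image of a compact set of initial states lies in some set $\{V\le b'\}\supset B_{3r_0}$. By Lemma 6, it lies in this set at the start of each stage up to the first $k\ge\max\{k_0,b'\}$. The maneuver $\mathsf R(r_k,k)$ then maps it into $B_{r_k}$, and (9) applies.

(ii) This is the standard homotopy obstruction, compare [18]. The group $K=G^{m-1}$ is not contractible, so the inclusion of a maximal compact subgroup $H$ is not null homotopic. Uniform convergence on $H$ would deform this inclusion into a small contractible ball about $e$, a contradiction.

Suppose finally that $G_c$ is uniformly stable and all trajectories synchronize. Given $\varepsilon$, take $\delta$ from Definition 4. Each initial state has a neighborhood that lies in $B_\delta$ at some time, and hence in $B_\varepsilon$ afterwards. A finite cover of $H$ then gives uniform convergence on $H$, which was just excluded. ∎

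**Remark 3.** On a noncontractible group, the exceptional sets in Theorem 1(ii) and Theorem 2(ii) therefore cannot be empty. We do not decide whether a smooth blind law can give merely pointwise convergence from every initial state on such a group.

## V. Example on $SO(3)$

Let $\mathcal E$ be the edge set of a connected graph on the agents. Let $d_G$ be a left invariant Riemannian distance on $G$, and put $\Sigma=\sum_{(i,j)\in\mathcal E}d_G(g_i,g_j)^2$. For the product metric on $K$ we have $|q|^2=\sum_jd_G(g_1,g_j)^2$, and
$$\frac{|q|^2}{(m-1)^2}\le\Sigma\le2(m-1)|q|^2.\tag{15}$$
The lower bound follows from the Cauchy–Schwarz inequality along a path from agent $1$ to each agent $j$. The upper bound follows from the triangle inequality through $g_1$.

On $SO(3)$ let $d_G(g_i,g_j)$ be the rotation angle $\vartheta_{ij}\in[0,\pi]$ of $g_i^{-1}g_j$. The two costs used in [1] are $\Sigma/2$ and
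$$J=\frac12\sum_{(i,j)\in\mathcal E}\|g_i-g_j\|_F^2=\sum_{(i,j)\in\mathcal E}4\sin^2(\vartheta_{ij}/2).$$
Both are Lipschitz, although the first is not smooth at the cut locus. Both lie between $4\Sigma/\pi^2$ and $\Sigma$. By (15), they satisfy (10) with
$$p=2,\qquad a=\frac{4}{\pi^2(m-1)^2},\qquad b=2(m-1).\tag{16}$$

These constants do not involve the graph. By Theorem 2, one periodic blind law synchronizes $m$ attitudes in finite time from almost every initial state, for both costs and for every connected graph. This includes the graphs of [3] on which gradient descent, with full knowledge of the relative states, fails to synchronize almost globally.

## VI. Example on $SE(3)$

Write $g_j=(R_j,x_j)$ with $R_j\in SO(3)$ and $x_j\in\mathbb R^3$. The product metric of $SO(3)\times\mathbb R^3$ is left invariant on $SE(3)$, and it gives
$$d_G(g_i,g_j)^2=\vartheta_{ij}^2+\|x_i-x_j\|^2.$$
The cost of [1], written for a general connected graph, is
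$$J=\frac12\sum_{(i,j)\in\mathcal E}\big(\|R_i-R_j\|_F^2+\|x_i-x_j\|^2\big).$$
It again lies between $4\Sigma/\pi^2$ and $\Sigma$, so (10) holds with the constants (16). Theorem 2 gives uniform stability and finite time synchronization from almost every initial state, with bounded velocities and no prior bound on the initial distances.

If the edges carry unknown positive weights, the cost remains admissible and real analytic. The law of Theorem 1 with $\alpha(r)=e^{-1/r}$ then makes $G_c$ almost globally asymptotically stable for all connected graphs and all weights at once.
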